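# Beyond the minimum arborescence: rate limits under the pairwise distributed source coding constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ramamoorthy showed that a minimum weight arborescence gives the least sum rate among their pairwise valid rate assignments. We study all codes in which each decoding step uses what has been recovered from only two sensors. The sources are finely quantized Gaussian or binary symmetric. If every source must be recovered in a single step, the arborescence rate is optimal. If sources may be recovered in pieces, no sensor can save more than its largest mutual information with another sensor. We construct codes that meet this bound at all sensors at once, up to a total excess exponentially small in $h$ at fixed correlation. They apply to Gaussian networks whose most correlated pairs form a connected graph containing a $4\times h$ grid, and they use only rotations and two-source corner point codes. The arborescence is also beaten by three weakly correlated binary sources, and by an expected $\Theta(n)$ bits in the random $n$-sensor Gaussian network of Li and Ramamoorthy.

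## I. Introduction

Sensors that observe a common field produce correlated data. By the Slepian-Wolf theorem [1], they can compress it to the joint entropy without communicating, provided that the sink decodes all sources together. Since codes are simplest for two sources, Roumy and Gesbert [2] required the sink to work on two sensors at a time, and paired the sensors by a matching. Li and Ramamoorthy [3] let decoded sources serve as side information, and solved two allocation problems.

i) *Case 1 - Noiseless channels.* A minimum weight arborescence gives the least sum rate. The root sends its entropy, and each other sensor sends its conditional entropy given its parent.

ii) *Case 2 - Orthogonal noisy channels.* A minimum weight strict matching forest gives the least sum power. Each tree starts from one sensor or from a jointly decoded pair.

These optima are taken over a specified family of rate assignments. They leave open whether another code with a pairwise decoder can do better. In particular, the cost of the root seems unavoidable, because the first source to be decoded has no side information.

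An example shows otherwise. Take three unit variance Gaussian sources with common correlation $\rho$, and let
$$I=-\tfrac12\log(1-\rho^2),\qquad I'=-\tfrac12\log(1-\tfrac34\rho^2).$$
Compared with separate compression, an arborescence saves $4I$ bits on two samples. Now regard two samples of a sensor as a point in the plane, and decode its projections on lines.

a) Sensor 1 sends its projection at angle $0^\circ$, with no saving.

b) This helps to decode the projection of sensor 2 at $30^\circ$, which helps to decode that of sensor 3 at $60^\circ$. Each step saves $I'$.

c) The last projection helps to decode that of sensor 1 at $90^\circ$. This saves $I'$ and completes sensor 1.

d) Sensor 2 is completed from sensor 1, and sensor 3 from sensor 2. Each step saves $I$.

The total is $3I'+2I$. It exceeds $4I$ when $27\rho^4-44\rho^2+16>0$ and $\rho\ne0$, and so for $0<\rho^2\le 1/2$. Every step is a corner point decoding, and each sensor is helped by just one other sensor.

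In this paper we bound all such improvements, and show that the bound is essentially attained. For $n$ equally correlated Gaussian sources, the arborescence saves $(n-1)I$ bits per sample. No pairwise code saves more than $nI$ (Theorem 1), and $nI-2^{-\Omega(n)}$ is achievable for fixed $\rho$ (Theorem 4). Every sensor then transmits almost as if a neighbor had been decoded before it. The construction tilts one plane by a tiny angle, and enlarges that angle geometrically at no further cost. The excess cannot be smaller than exponential when the decoded pieces are linear (Theorem 5). Decoding in pieces is necessary for any gain in sum rate (Theorem 2).

Section II defines the codes and reviews earlier work. Section III proves the converses. Sections IV and V treat noiseless and noisy channels, Section VI gives numerical values, and Section VII concludes.

## II. Problem formulation and overview of related work

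Logarithms are to base 2, and boldface denotes a block of samples. Sensor $i\in[n]$, where $n\ge2$, observes $X_i$, which has zero mean and unit variance. The vector $(X_1,\dots,X_n)$ is i.i.d. over time. For $i\ne j$ let $\rho_{ij}=EX_iX_j$ and $I_{ij}=I(X_i;X_j)$, and assume $|\rho_{ij}|<1$. The sink must recover $Z_1,\dots,Z_n$, defined in one of two models.

i) *Gaussian sources.* The $X_i$ are jointly Gaussian and $Z_i=[X_i]_b$. Here $[x]_b$ is $x$ clipped to $[-b,b]$ and rounded down to a multiple of $2^{-b}$. We let the integer $b$ grow, which corresponds to the use of differential entropies in [3].

ii) *Binary symmetric sources.* Each $X_i$ is uniform on $\{-1,1\}$, and $Z_i=X_i$.

In both models $I_{ij}$ increases with $|\rho_{ij}|$, and the following holds.

**(D)** If $|\rho_{ij}|\le|\rho_{il}|$, some channel turns $X_l$ into a variable $\tilde X_j$ such that $(X_i,\tilde X_j)$ has the law of $(X_i,X_j)$.

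To see this, let $a=\rho_{ij}/\rho_{il}$, with $0/0=0$. Use $aX_l+\sqrt{1-a^2}\,W$ with an independent standard normal $W$, or $X_lW$ with an independent sign $W$ of mean $a$.

**Definition 1.** *Pairwise code.* A pairwise code of length $N$ consists of registers $K_i^t$ for $0\le t\le\tau$, and of a fixed pair of sensors and a decoder for each step $t\ge1$, such that:

1. $K_i^t$ is a function of $\mathbf Z_i$.
2. $K_i^0=M_i$ is the message, which takes at most $2^{NR_i}$ values, and $K_i^\tau=\mathbf Z_i$.
3. In a step on $\{i,j\}$, the decoder estimates $(K_i^t,K_j^t)$ from $(K_i^{t-1},K_j^{t-1})$. The other registers do not change.

An error occurs if some decoder is wrong on its correct inputs. The code is *one-pass* if each register equals $M_i$ until a certain step involving $i$, and equals $\mathbf Z_i$ afterwards.

The number of steps is unrestricted. Without condition 1, the sink could copy all messages into one register and decode jointly. The condition also excludes passing soft information around the network. The schemes of [2] and [3] are one-pass codes.

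**Definition 2.** *Achievable savings.* A vector $(s_1,\dots,s_n)$ is achievable if, for every $\epsilon>0$ and (for Gaussian sources) all large $b$, there are pairwise codes with $R_i\le H(Z_i)-s_i+\epsilon$, with $N\to\infty$, and with error probability $P_e\to0$. The supremum of $\sum_i s_i$ is denoted by $S^*$.

The set of achievable vectors is closed. An arborescence saves $I_{ij}$ on each of its edges. Hence the solution of [3] saves
$$S_{\rm arb}=\max_{\text{spanning trees }T}\ \sum_{\{i,j\}\in T}I_{ij},$$
which is the weight of the Chow-Liu tree [4]. Work that improves on this tree, such as [5] on polytrees and [6] on Gaussian fields, conditions on several sources at once. It therefore lies outside the pairwise constraint. For our two source models, we know of no earlier converse specific to pairwise decoding, and of no pairwise code that exceeds $S_{\rm arb}$.

Several ingredients come from elsewhere. Decoding a source in pieces is source splitting [7], [8]. Its benefit is clear when different neighbors know different parts of a source, but (D) excludes that situation. Our use of (D) follows the theory of degraded broadcast channels [9].

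The small rotations in the example resemble chained Bell inequalities [10], and the shifted Fourier bases of Theorem 3 appear as quantum measurements in [11], [12]. Iterated orthogonality constructions that widen an angle occur in proofs of Kochen-Specker type [13]. Spreading a starting cost over a long chain is familiar from spatial coupling [14]. The passage between discrete and Gaussian sources by block sums goes back to Witsenhausen [15].

## III. Converse results

The first bound says that a sensor cannot add up help from different neighbors.

**Theorem 1.** For Gaussian or binary symmetric sources, every achievable vector satisfies $s_i\le\max_{j\ne i}I_{ij}$ for all $i$. Consequently $S^*\le 2S_{\rm arb}$.

*Proof:* Fix $i$, and let $l$ maximize $|\rho_{il}|$. Consider a decoder that holds $M_i$ and $\mathbf X_l$. Using (D), it generates $\tilde{\mathbf X}_j$ for each $j\ne i$ and computes all registers of sensor $j$ from it. It then runs the steps that involve $i$.

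The event that some step on $\{i,j\}$ fails on its correct inputs depends only on $(\mathbf Z_i,\mathbf Z_j)$, and has probability at most $P_e$. The simulated pair has the same law. So the decoder recovers $\mathbf Z_i$ except with probability at most $(n-1)P_e$. Fano's inequality gives $R_i\ge H(Z_i|X_l)-o(1)$, and hence $s_i\le I_{il}$.

In a maximum weight spanning tree, each vertex $i$ meets an edge of weight $\max_jI_{ij}$. Summing over $i$ counts each edge at most twice. ∎

The next theorem is a converse to the noiseless result of [3]. It allows arbitrary encoders, and allows an undecoded message to serve as side information.

**Theorem 2.** For Gaussian or binary symmetric sources, every vector achievable by one-pass codes satisfies $\sum_i s_i\le S_{\rm arb}$.

*Proof:* Consider one code, and write $s_i=H(Z_i)-R_i$. Let $p(i)$ be the partner of $i$ in the step that completes $i$, and let $K$ be the partner's register before that step. Fano's inequality gives
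$$Ns_i\le H(\mathbf Z_i|M_i)\le I(\mathbf X_i;K|M_i)+o(N).\tag{1}$$
Since $K$ is a function of $\mathbf X_{p(i)}$, we have $s_i\le I_{i,p(i)}+o(1)$.

The $n$ edges $\{i,p(i)\}$ form a multigraph with exactly one cycle in each component, possibly of length two. On each cycle choose a sensor $i$ that is completed first, and put $j=p(i)$ and $l=p(j)$. The register that helps $i$ is $M_j$. Thus (1) gives
$$N(s_i+s_j)\le I(M_j;\mathbf X_i)+I(\mathbf X_j;\mathbf X_l|M_j)+o(N).$$
Let $Y$ be whichever of $X_i,X_l$ has the larger absolute correlation with $X_j$. By (D) and data processing, the two information terms sum to at most
$$I(M_j;\mathbf Y)+I(\mathbf X_j;\mathbf Y|M_j)=N\max(I_{ij},I_{jl}).$$
We may therefore omit one edge of each cycle from $\sum_iI_{i,p(i)}$. The remaining edges form a forest, whose weight is at most $S_{\rm arb}$. ∎

## IV. Noiseless case

The sources in this section are Gaussian, except in Theorem 6. We first reduce code design to geometry.

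**Definition 3.** *Plan.* A plan consists of a block length $L$ and a finite list of steps. Step $t$ names a sensor $i$, a helper $j\ne i$, and a *piece* $U_t$. The piece is $\langle v,\mathbf X_i\rangle$ or $\lfloor\langle v,\mathbf X_i\rangle\rfloor$ for some nonzero $v\in\mathbb R^L$. Let $U_i^{<t}$ denote the earlier pieces of sensor $i$. The *gain* of the step is $I(U_t;U_j^{<t}\mid U_i^{<t})$. A plan is *linear* if all its pieces are of the first kind.

**Lemma 1.** Given a plan, let $s_i$ be the sum of the gains of sensor $i$, divided by $L$. Then $(s_1,\dots,s_n)$ is achievable.

*Proof:* A gain equals $I(U_t,U_i^{<t};U_j^{<t})-I(U_i^{<t};U_j^{<t})$, and both terms are at most $LI_{ij}$. Mutual information converges along nested finite partitions that generate the underlying σ-fields [16]. So replacing each piece by $[U_t]_{b_0}$, with $b_0$ large, changes the gains arbitrarily little.

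The pieces now take finitely many values and are locally constant outside finitely many hyperplanes. Evaluate them on $\mathbf Z_i$ in place of $\mathbf X_i$. As $b\to\infty$, their values are unchanged with probability tending to one, so the gains converge.

Treat blocks of length $L$ as symbols. By [1], an i.i.d. finite source $U$ can be decoded with side information $V$ at any rate above $H(U|V)$. Sensor $i$ encodes each piece in this way, at a rate just above $H(U_t|U_i^{<t},U_j^{<t})$. Finally it encodes $\mathbf Z_i$ with its own pieces as side information. Until then, its register holds its message and the pieces decoded so far. By the chain rule, its rate per block is arbitrarily close to $H(\mathbf Z_i)$ minus its gains. ∎

We say that a sensor *takes* $v$ when its piece is $\langle v,\mathbf X_i\rangle$, and that it *holds* the span $P_i$ of the vectors it has taken. Suppose that its earlier pieces are linear and that $v$ is a unit vector orthogonal to $P_i$. Then $U_t$ is independent of $U_i^{<t}$. With $\Pi_j$ the projection on $P_j$, we get
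$$\text{gain}\ \ge\ I(U_t;U_j^{<t})\ \ge\ -\tfrac12\log\big(1-\rho_{ij}^2\|\Pi_jv\|^2\big).\tag{2}$$
Call a step *exact* if $v$ is a unit vector that is orthogonal to $P_i$ and lies in $P_j$. The right side of (2) is then $I_{ij}$.

Lemma 1 and (2) justify the example of Section I. It can be improved by letting the sensors resample their data with fractional delays.

**Theorem 3.** Suppose that $n\ge3$ Gaussian sources form a cycle in which neighbors have correlation $\rho$. Let
$$g_n=\frac{\sin^2(\pi/n)}{\pi^2}\sum_{r\ge0}\frac1{(r+1/n)^2}.$$
Then all sensors can simultaneously save $-\frac12\log(1-g_n\rho^2)$, each helped only by its predecessor.

*Proof:* Let $L$ be odd. For real $u$, let $\phi(u)\in\mathbb R^L$ be $L^{-1/2}$ times the vector with entries $1$, $\sqrt2\cos(2\pi fu/L)$ and $\sqrt2\sin(2\pi fu/L)$, for $1\le f\le(L-1)/2$. These are unit vectors, and
$$\langle\phi(u),\phi(u-x)\rangle=\frac{\sin\pi x}{L\sin(\pi x/L)}\qquad(0<x<L).$$
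For $t=0,\dots,nL-1$, sensor $t\bmod n$ takes $\phi(t/n)$ with the help of its predecessor. The vectors of each sensor are orthonormal.

At step $t\ge1$, the helper holds $\phi(t/n-r-1/n)$ for $0\le r\le(t-1)/n$. Since $|\sin y|\le|y|$, the value of $\|\Pi_jv\|^2$ is at least the corresponding partial sum of $g_n$. Apply (2), average over $t$, and let $L\to\infty$. ∎

The same series taken over all integers $r$ gives 1 in place of $g_n$. Hence $1-g_n=O(n^{-2})$, and the total saving is $nI-O(1/n)$ for fixed $\rho$. To do better, we let a sensor take different vectors from different helpers.

All planes below pass through the origin of $\mathbb R^3$. A plane is *composed from* two planes if it has an orthogonal basis with one vector in each. A sensor can acquire it in two exact steps from helpers that hold those planes. The *cosine* of two planes is the absolute cosine of the angle between their normals. Define
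$$\mu_0=0,\qquad \mu_r=\frac{16+20\mu_{r-1}}{41-5\mu_{r-1}}.$$
We have $1-\mu_r=25(1-\mu_{r-1})/(41-5\mu_{r-1})$. By induction, $0<\mu_r<1$ for $r\ge1$, and
$$1-\mu_r^2\le2(1-\mu_r)\le2(5/6)^{2r}.\tag{3}$$

**Lemma 2.** Let planes $A,B$ have cosine $\mu_r$, where $r\ge1$. There are planes $C$ composed from $A,B$, $A'$ composed from $A,C$, and $B'$ composed from $B,C$, such that $A',B'$ have cosine $\mu_{r-1}$.

*Proof:* Write $\mu_r=1/(1+a^2)$. Choose orthonormal coordinates in which $A$ and $B$ have normals $(a,0,1)$ and $(0,a,1)$. Use the following planes.

| Plane | First vector | Second vector | Normal |
|---|---|---|---|
| $C$ | $(0,1,0)\in A$ | $(1,0,0)\in B$ | $(0,0,1)$ |
| $A'$ | $(2,-1,-2a)\in A$ | $(1,2,0)\in C$ | $(4a,-2a,5)$ |
| $B'$ | $(-1,2,-2a)\in B$ | $(2,1,0)\in C$ | $(-2a,4a,5)$ |

The three vectors in each row are mutually orthogonal. The cosine of $A',B'$ is
$$\frac{25-16a^2}{25+20a^2}=\frac{41\mu_r-16}{5\mu_r+20}=\mu_{r-1}.\qquad∎$$

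An *amplifier of order $k$* is a set of sensors labelled by the grid $\{0,\dots,2k+1\}\times\{1,2,3\}$. It receives help with two dimensions and recovers three.

**Lemma 3.** Let $e_1,e_2,e_3$ be an orthonormal basis of a subspace $E$. Suppose that the spaces held by the sensors of an amplifier of order $k$ are orthogonal to $E$, and that an outside helper holds $e_1,e_2$. Then every sensor of the amplifier can take an orthonormal basis of $E$ as follows.

- Sensor $(0,1)$ takes $e_1,e_2$ from the outside helper.
- Sensor $(1,3)$ makes one *tilted* step. It takes $w=\mu_ke_2+\sqrt{1-\mu_k^2}\,e_3$ with the help of $(0,3)$, which holds $e_2$.
- All other steps are exact steps between grid neighbors.

*Proof:* Let $A={\rm span}(e_1,e_2)$. Sensor $(0,1)$ acquires $A$ from the outside helper. The plane is copied by exact steps along row 0 and to $(1,1)$. Sensor $(1,3)$ takes $e_1$ and $w$ with the help of $(0,3)$. The ends of row 1 now hold planes of cosine $\mu_k$.

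For $r=1,\dots,k$, apply Lemma 2 to the planes $A,B$ at the ends of row $2r-1$.

1. Sensor $(2r-1,2)$ acquires $C$ from its two row neighbors, and $(2r,2)$ copies it.
2. Sensor $(2r,1)$ acquires $A'$ from $(2r-1,1)$ and $(2r,2)$. Sensor $(2r,3)$ acquires $B'$ from $(2r-1,3)$ and $(2r,2)$.
3. The ends of row $2r+1$ copy $A'$ and $B'$.

The ends of row $2k+1$ then hold planes of cosine zero, so the normal of the left plane lies in the right plane. The middle sensor takes a basis of the left plane from the left, and its normal from the right. It now holds $E$.

Every other sensor holds a plane of $E$. In order of distance from $(2k+1,2)$, each takes the normal of its plane from a neighbor that already holds $E$. ∎

We can now prove the main result.

**Theorem 4.** For Gaussian sources let $\rho=\max_{i\ne j}|\rho_{ij}|>0$ and $I=-\frac12\log(1-\rho^2)$. Suppose that the graph on $[n]$ of pairs with $|\rho_{ij}|=\rho$ is connected and contains a $4\times(6k+6)$ grid as a subgraph, where $k\ge1$. Put
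$$\lambda=\frac12\log\frac{1-\rho^2\mu_k^2}{1-\rho^2}\ \le\ \frac12\log\Big(1+\frac{2\rho^2}{1-\rho^2}\Big(\frac56\Big)^{2k}\Big).$$
Every achievable vector has $s_i\le I$ for all $i$. Conversely, linear plans approach a vector with $s_i=I-\lambda/3$ at three sensors and $s_i=I$ at all others. In particular,
$$S_{\rm arb}=(n-1)I\ <\ nI-\lambda\ \le\ S^*\ \le\ nI.$$

*Proof:* The upper bounds follow from Theorem 1. The estimate of $\lambda$ follows from (3), and $\lambda<I$ because $\mu_k>0$.

Call the first column of the grid the *bus*. Cut the other three columns into three amplifiers of order $k$, each with its sensor $(0,1)$ next to the bus. Let $e_1,\dots,e_L$ be the standard basis. One bus sensor takes $e_1,e_2$ with zero gain, and these vectors are copied along the bus.

For $t=1,\dots,L-2$, apply Lemma 3 to amplifier number $t\bmod3$ and the vectors $e_t,e_{t+1},e_{t+2}$. The adjacent bus sensor is the outside helper. Afterwards it takes $e_{t+2}$ from $(0,1)$, and this vector is copied along the bus. The hypotheses of Lemma 3 hold in each round: the bus holds exactly ${\rm span}(e_1,\dots,e_{t+1})$, and the amplifier has previously used only coordinates below $t$.

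The bus finally holds $\mathbb R^L$. By connectivity, all other sensors can complete their bases by exact steps.

Each sensor has made $L$ steps. By (2), each exact step gains at least $I$, and each tilted step gains at least $I-\lambda$. Only the two initial steps are of neither kind. The $L-2$ tilted steps are shared evenly, to within one, by three sensors. Apply Lemma 1 and let $L\to\infty$. ∎

The theorem covers sensors on a square lattice rectangle of size at least $4\times12$, with any positive correlation that decreases with distance. It also covers $n\ge48$ equally correlated sources, with $k=\lfloor n/24\rfloor-1$. In the latter case, the excess of a linear plan cannot decay faster than exponentially.

**Theorem 5.** For $n$ Gaussian sources with common correlation $\rho$, every linear plan has total saving at most $nI-\rho^2n2^{-n}/e$.

*Proof:* Orthonormalizing the vectors of a sensor and dropping redundant steps does not change the gains. Appending steps cannot reduce their sum. So assume that each sensor takes an orthonormal basis. Let $v_t$ be the vector of step $t$, and let $\delta_t$ be its distance from the helper's space.

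Write $\mathbf X_i=\rho\mathbf X_j+\sqrt{1-\rho^2}\,\mathbf W$. The variable $\langle v_t,\mathbf W\rangle$ is independent of $(\mathbf X_j,U_i^{<t})$. Since further conditioning reduces variance,
$${\rm Var}(U_t|U_i^{<t},U_j^{<t})\ge1-\rho^2+\rho^2\,{\rm Var}(\langle v_t,\mathbf X_j\rangle|\mathbf X_i,U_j^{<t})=(1-\rho^2)(1+\rho^2\delta_t^2).$$
The gain is therefore at most $I-\frac12\log(1+\rho^2\delta_t^2)\le I-\frac12\rho^2\delta_t^2$.

Let $V$ be the $nL\times L$ matrix with rows $v_t$. The columns of $V/\sqrt n$ are orthonormal. Let $F$ be the unit lower triangular matrix with $F_{tu}=-\langle v_t,v_u\rangle$ when $u<t$ is a step of the helper of step $t$, and with zeros elsewhere off the diagonal. Then
$$\det F=1,\qquad \|F\|_{\rm F}^2\le2nL,\qquad\|FV\|_{\rm F}^2=\sum_t\delta_t^2,$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Extend $V/\sqrt n$ to an orthogonal matrix $O$, and apply Hadamard's inequality to $FO$. Use the arithmetic-geometric mean inequality separately on its first $L$ columns and on the rest. This gives
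$$1\le\Big(\frac{\sum_t\delta_t^2}{nL}\Big)^{L}\Big(\frac{2n}{n-1}\Big)^{(n-1)L}.$$
Hence $\sum_t\delta_t^2\ge nL\,2^{1-n}/e$. Sum the gains and divide by $L$. ∎

The improvement does not depend on continuous alphabets or on exact ties between correlations. The next two theorems are proved in the Appendix.

**Theorem 6.** Consider binary symmetric sources, and Gaussian sources with the same correlation matrix. If some plan saves more than $S_{\rm arb}$ for the Gaussian sources, then $S^*>S_{\rm arb}$ for the binary sources. With a common correlation $0<\rho<1$, this holds for $n=3$ when $\rho^2\le1/2$, and for every $n\ge48$.

**Theorem 7.** Consider the model of [3, Section V]: $n$ sensors are placed independently and uniformly in the unit square, and the sources are Gaussian with $\rho_{ij}=e^{-cd_{ij}}$, where $d_{ij}$ is the distance. There is an absolute constant $\kappa>0$ such that, for each fixed $c>0$,
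$$(\kappa-o(1))\,n\ \le\ E[S^*-S_{\rm arb}]\ \le\ \big(\tfrac14\log e+o(1)\big)\,n.$$

Our $\kappa$ is extremely small, so Theorem 7 determines only the order of growth.

## V. Noisy case

As in [3], sensor $i$ needs power $(2^{R_i}-1)/\gamma_i$, where $\gamma_i$ is its channel gain. We take Gaussian sources, separate source and channel coding, and no peak power constraint. After division by $2^{H(Z_1)}$, the sum power tends as $b\to\infty$ to
$$W(s)=\sum_i2^{-s_i}/\gamma_i.$$
Let $W^*$ be its infimum over achievable vectors. Since Theorem 4 controls each sensor separately, one code is nearly optimal for all channel gains.

**Theorem 8.** Under the hypotheses of Theorem 4, let $W_0=2^{-I}\sum_i1/\gamma_i$. Then
$$W_0\le W^*\le2^{\lambda/3}W_0.$$
If the channel gains are equal, every generalized pairwise valid assignment of [3] has $W\ge2^{I/2}W_0/n$. Every convex combination of these assignments has $W\ge2^{I/n}W_0$.

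*Proof:* The first claim follows from Theorem 4. A valid assignment of [3] has an initially decodable source, so it has some $s_i\le0$ or some $s_i+s_j\le I$. In both cases some saving is at most $I/2$, which proves the second claim.

By Theorem 2, these assignments and their convex combinations satisfy $\sum_is_i\le(n-1)I$. The arithmetic-geometric mean inequality proves the last claim. ∎

For example, take equal channel gains, $n=24(k+1)$ and $\rho^2/(1-\rho^2)=(6/5)^{2k}$. Then $\lambda<1$, and the matching forest uses $2^{\Omega(n)}$ times the optimal power. Time sharing the root removes most of that factor, but it only spreads the root's cost among the sensors.

## VI. Numerical results

The amplifier needs many sensors, while Theorem 3 already applies to three. Table I evaluates its formula for equally correlated Gaussian sources. The last column is the bound of Theorem 1.

**Table I.** Total saving divided by $S_{\rm arb}$, rounded to two decimals.

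| $n$ | $\rho\to0$ | $\rho=0.5$ | $\rho=0.7$ | Upper bound |
|---|---|---|---|---|
| 3 | 1.15 | 1.11 | 1.05 | 1.50 |
| 4 | 1.16 | 1.14 | 1.10 | 1.33 |
| 6 | 1.13 | 1.12 | 1.11 | 1.20 |

In particular, the supremum of $S^*/S_{\rm arb}$ over all Gaussian networks lies between $4g_4/3>1.16$ and $2$.

## VII. Conclusion

For Gaussian and binary symmetric sources, the arborescence of [3] has the least sum rate among one-pass codes, but not in general among pairwise codes. For equally correlated Gaussian sources and for lattice networks, we determined the whole pairwise rate region up to the exponentially small term $\lambda$. Almost the entire cost of the root can be removed, and no further saving is possible.

The exact value of $S^*$ for a general covariance matrix remains open, even for three sensors. We also do not know whether nonlinear codes can make the excess in Theorem 4 vanish at a finite $n$.

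## Appendix

### Proof of Theorem 6

Mark Gaussian quantities by $G$. As in Lemma 1, we may assume that the Gaussian plan has finite-valued pieces and total gain at least $LS^G_{\rm arb}+\eta$, where $\eta>0$.

Divide a binary block $\mathbf Z_i$ of length $mL$ into $L$ groups of size $m$. Let $\mathbf Y_i\in\mathbb R^L$ list the group sums divided by $\sqrt m$. Run the plan on the vectors $\mathbf Y_i$. By the central limit theorem, the joint law of the pieces converges to its Gaussian counterpart as $m\to\infty$, and so do the gains.

Let $U_i$ denote all pieces of sensor $i$. The two models have a common maximum weight spanning tree. Complete the binary blocks along it, starting at a root. A sensor $i$ with parent $j$ gains
$$I(\mathbf Z_i;\mathbf Z_j|U_i)=mLI_{ij}-I(U_i;\mathbf Z_j).$$

The law of $\mathbf Y_i$ given $\mathbf Z_j$ depends only on $\mathbf Y_j$. Under this law, the coordinates of $\mathbf Y_i-\rho_{ij}\mathbf Y_j$ are independent. Each is a normalized sum of independent, bounded, centered variables of variance $1-\rho_{ij}^2$. Thus along any sequence of values $\mathbf Y_j\to y$, the conditional law tends to the normal law with mean $\rho_{ij}y$ and independent coordinates of variance $1-\rho_{ij}^2$.

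The conditional entropy of $U_i$ is bounded, and converges along every such sequence. Since $\mathbf Y_j$ converges in law,
$$I(U_i;\mathbf Z_j)\to I(U_i^G;\mathbf X_j^G)\le LI^G_{ij}.$$
Summing over the tree, the two stages together gain at least $mLS_{\rm arb}+\eta-o(1)$. Fix a large $m$ and apply the coding step of Lemma 1. The special cases follow from the example in Section I and from Theorem 4. ∎

### Proof of Theorem 7

Put $\nu(d)=1-e^{-2cd}$ and $J(d)=-\frac12\log\nu(d)$, so that $I_{ij}=J(d_{ij})$. By concavity,
$$\nu(xd)\le x\,\nu(d)\qquad(x\ge1).\tag{4}$$

*Upper bound.* Let $D_r$ be the distance from a uniform point to the nearest of $r$ others, and let $\beta_r=EJ(D_r)$. Theorem 1 gives $ES^*\le n\beta_{n-1}$. Joining each sensor to its nearest lower-numbered sensor gives $ES_{\rm arb}\ge\sum_{r=1}^{n-1}\beta_r$.

The variables $\sqrt rD_r$ converge in law, with limiting tail $e^{-\pi x^2}$. They satisfy
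$$\Pr(\sqrt rD_r\le x)\le\pi x^2,\qquad\Pr(\sqrt rD_r>x)\le e^{-x^2/2}.$$
The second bound holds because a disc of radius $y\le\sqrt2$ centered in the square covers area at least $y^2/2$ of it. Hence $E\log(\sqrt rD_r)$ converges. As $J(d)=-\frac12\log(2cd)+O(d)$, we get $\beta_r=\frac14\log r+{\rm const}+o(1)$. Stirling's formula gives the upper bound.

*Clusters.* Fix $k=48$, $m=3(2k+2)$ and $\Lambda=(6/5)^{2k}>2^{25}$. Divide the square into cells of side $a=1/\lceil\sqrt n\rceil$. Put $\ell=a/(4\Lambda)$ and $\ell'=(1+1/m)\ell$. Take $n$ large enough that $2c\Lambda\ell\le1$.

At the center of each cell draw a $(2k+2)\times3$ lattice of spacing $(1+\frac1{2m})\ell$, with a disc of radius $\ell/(4m)$ around each lattice point. If each disc contains one sensor and the cell contains no others, call these sensors a *cluster*. For a given cell this has probability
$$\frac{n!}{(n-m)!}\Big(\frac{\pi\ell^2}{16m^2}\Big)^m(1-a^2)^{n-m}\ \longrightarrow\ \kappa=\frac1e\Big(\frac{\pi}{256m^2\Lambda^2}\Big)^m.$$
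Within a cluster, all distances lie in $[\ell,m\ell]$, and grid neighbors are within $\ell'$. Every outside sensor is at distance at least $\Lambda\ell$. It suffices to save one extra bit per sample for every cluster but one.

The maximum weight tree is the Euclidean minimum spanning tree. By Kruskal's algorithm, each cluster induces a subtree of it. Choose a root, and ignore any cluster that contains it. Take $L=3$ and process the tree from the root, treating each cluster as a unit. A sensor outside the clusters takes $e_1,e_2,e_3$ from its parent.

Suppose that the tree enters a cluster from a sensor $p$, along an edge of length $D\ge\Lambda\ell$. This edge and the internal edges contribute at most
$$3J(D)+(3m-3)J(\ell)\tag{5}$$
to $3S_{\rm arb}$. Every sensor of the cluster is within $2D$ of $p$.

*The plan in a cluster.* Regard the cluster as an amplifier. Let $u=(1,3)$, $u'=(0,3)$ and $q=\sqrt{\nu(2D)}$. First decode the coarse piece $Q=\lfloor X_{u,3}/q\rfloor$ with the help of $p$. Then apply Lemma 3 with outside helper $p$.

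Inequality (2) applies to all sensors except $u$. Put $h_0=\frac12\log(2\pi e)$. Since $h(\mathbf X_u|Q)=3h_0-H(Q)$, the gains of $u$ sum to
$$-H(Q|\mathbf X_p)+\sum_t\big(h_0-h(U_t|U_u^{<t},U_{j_t}^{<t})\big).$$
The sum runs over its three linear steps, and $j_t$ is the helper. Each of the two exact steps contributes at least $J(\ell')$.

For the tilted step, predict $U_t$ by $\mu_k\rho_{uu'}X_{u',2}+\sqrt{1-\mu_k^2}\,qQ$. The errors in the two terms are independent, and the first has mean zero. By (3), the mean square error is at most
$$\sigma^2=\nu(\ell')+2\nu(2D)/\Lambda.$$
This step therefore contributes at least $-\frac12\log\sigma^2$.

The integer $Y=Q-\lfloor\rho_{up}X_{p,3}/q\rfloor$ differs by at most one from a centered normal variable of variance at most one. So $E|Y|\le2$. Comparison with the distribution $2^{-|y|}/3$ gives $H(Q|\mathbf X_p)\le H(Y)\le2+\log3<4$.

The total gain in the cluster is thus at least
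$$2J(2D)+(3m-3)J(\ell')-\tfrac12\log\sigma^2-4.\tag{6}$$

*Comparison.* By (4), we have $2J(2D)\ge2J(D)-1$ and $(3m-3)(J(\ell)-J(\ell'))\le\frac32\log e<3$. Also $\nu(\ell')\le4c\ell$ and $\nu(D)\ge\nu(\Lambda\ell)\ge c\Lambda\ell$. Together with (4), this gives $\sigma^2/\nu(D)\le8/\Lambda$. Hence (6) exceeds (5) by at least
$$\tfrac12\log(\Lambda/8)-8>3$$
bits per block of three samples. Lemma 1 completes the proof. ∎
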